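\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,braket,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FS}{F_{\mathcal{S}}}

\begin{document}
\title{Explicit qudit states with nearly maximal magic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Haar-random state of $n$ qudits of prime dimension $d$ has stabilizer fidelity close to the trivial lower bound $d^{-n}$. For explicit states, the standard method of proof stops at $d^{-n/2}$ and so certifies only half of the possible magic. We close this gap for large $d$. For every prime $d\geq5$ and every $n$, we show that the state whose amplitudes are the values of a primitive multiplicative character of $\F_{d^n}$ has stabilizer fidelity at most $((4+o(1))/d)^n$, where the $o(1)$ term tends to zero as $d\to\infty$, uniformly in $n$. Its magic is therefore within $2+o(1)$ bits per qudit of the maximum. The state can be prepared in quantum polynomial time, and the bound is exponentially smaller than $d^{-n/2}$ for every fixed prime $d\geq23$. It follows that for fixed $n$ the minimum stabilizer fidelity is $\Theta(d^{-n})$, an order that Haar-random states miss by a logarithmic factor. The main ingredient is a square-root estimate, with an explicit loss exponential in $n$, for a primitive character summed against a polynomial phase over any affine subspace. This estimate needs no smoothness hypothesis. Our method gives no bound for qubits.
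\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} overlap between a quantum state and the nearest stabilizer state is a basic measure of how non-classical the state is. It is the quantity that agnostic stabilizer learning optimizes~\cite{CGYZ25,QXFL26}. It also gives lower bounds on the stabilizer extent, which governs the cost of a leading classical simulation method~\cite{BBC19}, and on the relative entropy of magic~\cite{VMGE14}.

\begin{definition}[Stabilizer fidelity and magic]
Let $\mathcal{S}_d^n$ be the set of stabilizer states in $(\mathbb{C}^d)^{\otimes n}$. For a pure state $\ket{\psi}$, put
\begin{equation}
\FS(\ket{\psi})=\max_{\ket{\phi}\in\mathcal{S}_d^n}|\braket{\phi|\psi}|^2,
\qquad
\mathcal{M}(\ket{\psi})=-\log_2\FS(\ket{\psi}).
\end{equation}
\end{definition}

How small can $\FS$ be? The agnostic learner of Qi, Xu, Feng and Li~\cite{QXFL26} rests on a partial answer for one qudit: when $d$ is an odd prime, $\FS\geq2/(d+1)$. The same argument gives $\FS\geq 2/(d^n+1)$ for $n$ qudits. In the other direction, Liu and Winter~\cite{LW22} proved that Haar-random qubit states have nearly maximal magic. Their union bound gives $\FS=O(n^2d^{-n}\log d)$ for qudits. They also took up the search for explicit examples.

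Explicit examples meet a square-root barrier. Write $q=d^n$, and let $W_{\mathbf z}$, $\mathbf z\in\F_d^{2n}$, be the Weyl operators. A stabilizer projector is an average of $q$ Weyl operators with phases, so
\begin{equation}\label{eq:barrier}
\FS(\ket{\psi})\leq q^{-1}+\max_{\mathbf z\neq0}|\bra{\psi}W_{\mathbf z}\ket{\psi}|.
\end{equation}
The squares of the $q^2-1$ numbers in this maximum add up to $q-1$. Hence \eqref{eq:barrier} never gives a bound below $(q+1)^{-1/2}$. Alltop's cubic phase state~\cite{All80}, taken over $\F_q$, reaches this order, and we know of no earlier explicit family with a better exponent for fixed $d$.

Tensor powers of a good single-qudit state need not help. Let $\omega=\mathrm e^{2\pi\mathrm i/d}$ and $d\geq5$. By Weil's bound, $d^{-1/2}\sum_x\omega^{x^3}\ket{x}$ has stabilizer fidelity at most $4/d$; see~\cite{How15}. Yet two copies have fidelity $1/d$ with the stabilizer state $d^{-1/2}\sum_x\ket{x,-x}$. This leads to the following question.

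\begin{center}
\emph{Is there an explicit, efficiently preparable family of states whose magic is close to $n\log_2d$?}
\end{center}

We show that there is, up to a constant number of bits per qudit, in every prime dimension $d\geq5$.

\subsection{Our results}

Identify the computational basis with $\F_q$ by choosing any basis of $\F_q$ over $\F_d$. A character $\chi$ of $\F_q^\times$ is \emph{primitive} if it has order $q-1$. We study the \emph{character state}
\begin{equation}
\ket{\chi}=\frac{1}{\sqrt{q-1}}\sum_{x\in\F_q^\times}\chi(x)\ket{x}.
\end{equation}
Such states appear in the Gauss sum algorithm of van Dam and Seroussi~\cite{vDS02}. A uniform quantum algorithm prepares a canonical one to error $\varepsilon$ in time $\mathrm{poly}(n,d,\log(1/\varepsilon))$; see the Appendix. This is the sense in which they are explicit.

Let $\varphi$ be Euler's totient function, and put
\begin{equation}\label{eq:constants}
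c_d=4\Bigl(1+\frac2d\Bigr)^2,
\qquad
K=\Bigl(\frac{q}{q-1}\Bigr)^{3/2}\Bigl(1+\frac{2(q-1)}{\sqrt d\,\varphi(q-1)}\Bigr)
=1+O\Bigl(\frac{\log\log q}{\sqrt d}\Bigr).
\end{equation}

\begin{theorem}[Nearly maximal magic]\label{thm:main}
Let $d\geq5$ be a prime, let $n\geq1$, and let $\chi$ be a primitive character of $\F_{d^n}^\times$. Then
\begin{equation}\label{eq:main}
\FS(\ket{\chi})\leq K^2\Bigl(\frac{c_d}{d}\Bigr)^n.
\end{equation}
In particular, with an absolute implied constant,
\begin{equation}\label{eq:density}
\frac1n\,\mathcal{M}(\ket{\chi})\geq\log_2d-2-O\Bigl(\frac{\log\log d}{\sqrt d}\Bigr).
\end{equation}
\end{theorem}

For fixed $d$ and growing $n$, the bound is exponentially small when $d\geq7$. It is exponentially smaller than $d^{-n/2}$ when $d\geq23$, since then $c_d<\sqrt d$. For any $\eta>0$, every sufficiently large prime $d$ gives $\mathcal M(\ket\chi)\geq(1-\eta)n\log_2d$ for all $n$ at once. Table~\ref{table} compares the known bounds.

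\begin{table}[!t]
\centering
\caption{Bounds on the stabilizer fidelity of $n$ qudits of prime dimension $d\geq5$.}
\label{table}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
State & Number of qudits & Explicit & Stabilizer fidelity\\
\midrule
Every state~\cite{KR05,QXFL26} & any & -- & $\geq2/(d^n+1)$\\
Haar-random, as in~\cite{LW22} & any & no & $O(n^2d^{-n}\log d)$\\
Cubic phase, by Weil's bound~\cite{How15} & $n=1$ & yes & $\leq4/d$\\
Cubic phase~\cite{All80}, by \eqref{eq:barrier} & any & yes & $\leq d^{-n/2}+d^{-n}$\\
\textbf{Character state (Theorem~\ref{thm:main})} & any & yes & $\leq((4+o_{d\to\infty}(1))/d)^n$\\
\bottomrule
\end{tabular}
\end{table}

For a fixed number of qudits, the theorem determines the order of the minimum stabilizer fidelity. It also shows that random states do not attain this order.

\begin{corollary}[Minimum stabilizer fidelity]\label{cor:min}
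Fix $n$ and let $d\to\infty$ through primes. Then
\begin{equation}
2-o(1)\leq d^n\min_{\ket\psi}\FS(\ket\psi)\leq4^n+o(1).
\end{equation}
A Haar-random state satisfies $d^n\FS\geq(1-o(1))\,n\ln d$ with probability $1-o(1)$.
\end{corollary}

Both results come from a character sum estimate that applies to phases of any degree.

\begin{theorem}[Character sums over affine subspaces]\label{thm:sum}
Let $d\geq5$ be a prime, let $q=d^n$, and let $V\subseteq\F_q$ be an affine $\F_d$-subspace of dimension $k$. Let $P\colon V\to\F_d$ be a polynomial of degree at most $r$ in affine coordinates on $V$, where $r\geq2$. Put $r_*=r$ if $d\nmid r$, and $r_*=r+1$ otherwise. Then every character $\chi$ of $\F_q^\times$ of order $m$ satisfies
\begin{equation}\label{eq:sum}
\Bigl|\sum_{x\in V\setminus\{0\}}\chi(x)\,\omega^{P(x)}\Bigr|
\leq(r_*-1)^k(2d+4)^n\Bigl(\frac1{q-1}+\frac{2}{\sqrt d\,\varphi(m)}\Bigr)\,|V|^{1/2}.
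\end{equation}
For primitive $\chi$, the right side is at most $K(r_*-1)^k(2+4/d)^n|V|^{1/2}$.
\end{theorem}

There is no nondegeneracy condition on $V$ or $P$. Some dependence on $m$ is necessary. For example, if $V$ is a subfield, $P=0$ and $\chi$ is trivial on $V\setminus\{0\}$, then there is no cancellation at all.

\subsection{Our techniques}

Every stabilizer state is a quadratic phase on an affine subspace, so Theorem~\ref{thm:main} follows from the case $r=2$ of Theorem~\ref{thm:sum}. We express the sum through $\ell$-adic cohomology. By Deligne's theorem, a cohomology class of degree $k+j$ contributes at most $d^{(k+j)/2}$. The task is to control the classes with $j>0$, and it presents three difficulties.

\paragraph{The subspace and the phase are arbitrary}
The usual approach proves that classes with $j>0$ do not exist, using a smoothness hypothesis. Here $V$ and $P$ are chosen after the state, so no such hypothesis is available. Instead, we count these classes for all characters together. Their total number is a Betti number of one covering space of degree $q-1$. We show that our bound on this Betti number drops by a factor $d+2$ with each increase in $j$. This outweighs the factor $\sqrt d$ gained by each class.

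\paragraph{One character must work for every stabilizer state}
The count shows that most characters are good for a given pair $(V,P)$. A union bound cannot finish the proof, because there are $d^{\Theta(n^2)}$ stabilizer states and fewer than $d^n$ characters. We use the fact that $\F_q^\times$ is cyclic. Its primitive characters form a single Galois orbit, which contains an $\Omega(1/\log\log q)$ fraction of all characters. The absolute value of the sum can vary along this orbit. However, the sum of the absolute values of the Frobenius eigenvalues that contribute to it cannot. An average bound on the latter quantity therefore holds for every primitive character.

\paragraph{The constants must be uniform in $n$}
For fixed $d$, any loss that is superexponential in $n$ would make the result empty. The cover is given by the sparse equations $y_{i-1}^d=x_iy_i$. Each hyperplane section in the variables $y$ removes one variable of high degree. We compare what remains with a sum of polynomials in one or two variables, whose cohomology can be computed exactly. This produces the constant $2d+4$.

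\subsection{Related works}

Labib~\cite{Lab22} bounded the correlation of qudit magic states with quadratic phases. Extremal magic in small systems has been studied through symmetry~\cite{EG25} and through the stabilizer R\'enyi entropy~\cite{KRMM26}. Liu and Zhou~\cite{LZ26} recently proved exponential lower bounds on the exact stabilizer rank of products of qubit magic states, which is a different measure. For Boolean functions, Carlet's bounds on second-order nonlinearity~\cite{Car08} give correlation $O(2^{-n/4})$ with quadratic phases. This is the classical counterpart of the barrier above.

Katz~\cite{Kat89} bounded multiplicative character sums over affine lines in $\F_{d^n}$. Sawin and Shusterman~\cite{SS22} obtained close to square-root cancellation over short intervals of polynomials when the base field is large. Generic vanishing theorems~\cite{GL96,FFK21} control the cohomology of a fixed sheaf twisted by most characters. Theorem~\ref{thm:betti} below is an estimate of this type with explicit constants.

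Several of our tools are borrowed. Katz~\cite{Kat01} bounded Betti numbers using hyperplane sections, and Wan and Zhang~\cite{WZ25} combined this with degeneration. Lemma~\ref{lem:degenerate} is an instance of the degeneration principle they use. The equations of our cover also appear in Raynaud's work on group schemes~\cite{Ray74}. Comparing the size of a Galois orbit with a geometric degree is a classical idea in the study of torsion points~\cite{Lan65}. Our contribution is to combine these tools so that a prescribed character works for all $V$ and $P$, with a loss independent of $d$ per coordinate.

\subsection{Organization}

Section~\ref{sec:prelim} states the known results that we use. Section~\ref{sec:betti} bounds the Betti numbers of the cover. Section~\ref{sec:galois} proves Theorem~\ref{thm:sum}. Section~\ref{sec:magic} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:min}, and then treats other magic measures and states with real amplitudes. Section~\ref{sec:conclusion} lists open problems.

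\section{Preliminaries}\label{sec:prelim}

Throughout, $d\geq5$ is a prime and $q=d^n$. We use the standard estimates $N/\varphi(N)=O(\log\log N)$ and $\sigma_0(N)=N^{o(1)}$, where $\sigma_0(N)$ is the number of divisors of $N$.

\subsection{Stabilizer states}

\begin{fact}[\cite{HDD05}]\label{fact:form}
Up to a global phase, every state in $\mathcal S_d^n$ has the form $|V|^{-1/2}\sum_{x\in V}\omega^{Q(x)}\ket x$. Here $V\subseteq\F_d^n$ is an affine subspace and $Q$ is a polynomial of degree at most two.
\end{fact}

\begin{fact}[\cite{WF89,KR05}]\label{fact:mub}
The set $\mathcal S_d^n$ contains $q+1$ mutually unbiased bases. For every state $\ket\psi$, summing over the vectors of these bases gives $\sum_\phi|\braket{\phi|\psi}|^2=q+1$ and $\sum_\phi|\braket{\phi|\psi}|^4=2$. Consequently $\FS(\ket\psi)\geq2/(q+1)$.
\end{fact}

\subsection{Exponential sums and cohomology}

Fix a prime $\ell\neq d$ and embeddings of $\overline{\mathbb Q}$ into $\mathbb C$ and $\overline{\mathbb Q}_\ell$. All cohomology is taken over $\overline{\F}_d$ with $\overline{\mathbb Q}_\ell$ coefficients. We omit Tate twists when only dimensions matter.

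For a regular function $f$ on a variety $X$, let $\cL(f)$ be the associated Artin--Schreier sheaf. It is lisse of rank one. If $X$ and $f$ are defined over $\F_d$, its Frobenius trace at $x\in X(\F_{d^t})$ is $\omega^{\mathrm{Tr}f(x)}$, where $\mathrm{Tr}$ is the trace to $\F_d$. Write
\[
h^i(X,f)=\dim H^i_c(X,\cL(f)).
\]

\begin{fact}[Trace formula and weights~\cite{Del77,Del80}]\label{fact:weights}
Let $X$ be a variety over $\F_d$, and let $\cF$ be a lisse sheaf on $X$ with finite monodromy. For $t\geq1$, the sum of its Frobenius traces over $X(\F_{d^t})$ equals
\[
\sum_i(-1)^i\,\mathrm{tr}\bigl(\mathrm{Frob}^t\mid H_c^i(X,\cF)\bigr).
\]
Every eigenvalue of $\mathrm{Frob}$ on $H^i_c(X,\cF)$ is a nonzero algebraic number. All of its complex conjugates have the same absolute value, and this value is at most $d^{i/2}$.
\end{fact}

\begin{fact}[Artin vanishing~\cite{Del77}]\label{fact:artin}
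If $X$ is smooth and affine of pure dimension $e$ and $\cF$ is lisse, then $H^i_c(X,\cF)=0$ unless $e\leq i\leq2e$.
\end{fact}

\begin{fact}[Weak Lefschetz theorem, dual form {\cite[\S3.4]{Kat93}}]\label{fact:lefschetz}
Let $X$ be a smooth affine variety of pure dimension $e\geq1$, locally closed in $\A^n$, and let $\cF$ be lisse on $X$. For a general affine hyperplane $\Pi$, the section $X\cap\Pi$ is smooth of pure dimension $e-1$, and the Gysin map
\[
H_c^{i-2}(X\cap\Pi,\cF)\longrightarrow H_c^i(X,\cF)
\]
is surjective for all $i\geq e+1$.
\end{fact}

\begin{fact}[Deligne's theorem on Euler characteristics~\cite{Ill81}]\label{fact:euler}
Let $\cF$ be lisse on a smooth variety $X$. The number $\sum_i(-1)^i\dim H^i_c(X,\cF)$ does not change when $\cF$ is tensored with a lisse rank-one sheaf of finite order prime to $d$.
\end{fact}

\subsection{Newton polytopes}

For $f\in\overline\F_d[z_1,\dots,z_N]$, let $\Delta(f)\subseteq\mathbb R^N$ be the convex hull of the origin and the exponent vectors of $f$. For a face $\tau$, let $f_\tau$ be the sum of the terms whose exponents lie in $\tau$.

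\begin{definition}
The polynomial $f$ is \emph{nondegenerate} if, for every face $\tau$ of $\Delta(f)$ with $0\notin\tau$, the polynomials $z_i\,\partial f_\tau/\partial z_i$ have no common zero in $\Gm^N$. It is \emph{convenient} if it contains a positive pure power of each variable.
\end{definition}

\begin{fact}[Adolphson--Sperber~\cite{AS89}; Denef--Loeser {\cite[Theorem 1.3]{DL91}}]\label{fact:newton}
Suppose that $f$ is nondegenerate and $\dim\Delta(f)=N$. Then $h^i(\Gm^N,f)=0$ for $i\neq N$, and $h^N(\Gm^N,f)=N!\,\mathrm{vol}\,\Delta(f)$.
\end{fact}

\subsection{The Lang cover}\label{sec:lang}

Regard $\F_q$ as the set of $\F_d$-points of the $n$-dimensional affine space whose $R$-points are $\F_q\otimes_{\F_d}R$. Let $T$ be its open subgroup of units, so that $T(\F_d)=\F_q^\times$.

Over $\overline\F_d$ we use coordinates indexed by $i\in\mathbb Z/n\mathbb Z$, in which $x\otimes c$ becomes $(x^{d^i}c)_i$. In these coordinates $T=\Gm^n$, and the Frobenius endomorphism is $(y_i)_i\mapsto(y_{i-1}^d)_i$. The Lang map $\lambda(y)=\mathrm{Frob}(y)/y$ is therefore
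\begin{equation}\label{eq:lang}
\lambda(y)_i=y_{i-1}^d/y_i.
\end{equation}

\begin{fact}[{\cite[Sommes trig., \S1]{Del77}}]\label{fact:lang}
The map $\lambda\colon T\to T$ is a finite \'etale Galois cover with group $\F_q^\times$. There is a decomposition $\lambda_*\overline{\mathbb Q}_\ell=\bigoplus_\chi\cK_\chi$ over all characters of $\F_q^\times$, where $\cK_\chi$ has rank one and order dividing $q-1$. The Frobenius trace of $\cK_\chi$ at $x\in T(\F_{d^t})$ is $\chi(\mathrm N_t x)$, where $\mathrm N_t\colon T(\F_{d^t})\to T(\F_d)$ is the norm.
\end{fact}

\section{Betti numbers of the Lang cover}\label{sec:betti}

Fix $V$ and $P$ as in Theorem~\ref{thm:sum}, with $k\geq1$. Parametrize $V$ by $x(u)=v_0+\sum_{l=1}^ku_lv_l$, and regard $P$ as an element of $\F_d[u_1,\dots,u_k]$ of degree at most $r$. In the coordinates of Section~\ref{sec:lang}, the point $x(u)$ has entries
\[
L_i(u)=v_0^{d^i}+\sum_{l=1}^ku_lv_l^{d^i}.
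\]
The affine map $u\mapsto(L_i(u))_i$ is injective over $\overline\F_d$, since it is a base change of an injective affine map.

Let $U\subseteq\A^k$ be the open set where $x(u)\in T$. It is affine and defined over $\F_d$, and $U(\F_d)$ corresponds to $V\setminus\{0\}$. By \eqref{eq:lang}, the pullback of the Lang cover to $U$ is
\begin{equation}\label{eq:Y}
Y=\bigl\{(u,y)\in\A^k\times\Gm^n:\ y_{i-1}^d=L_i(u)\,y_i\text{ for all }i\bigr\}.
\end{equation}
It is finite \'etale over $U$, and hence smooth and affine of pure dimension $k$. Projection to $y$ identifies $Y$ with the closed subvariety $\lambda^{-1}(x(U))$ of $\Gm^n$.

Define
\[
h^i(\chi)=\dim H^i_c\bigl(U,\cK_\chi\otimes\cL(P)\bigr),\qquad b_i=h^i(Y,P).
\]
Fact~\ref{fact:lang} and the projection formula give
\begin{equation}\label{eq:decomp}
b_i=\sum_\chi h^i(\chi).
\end{equation}
These numbers vanish unless $k\leq i\leq2k$, by Fact~\ref{fact:artin}.

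\begin{theorem}\label{thm:betti}
Put $B=(r_*-1)^k(2d+4)^n$. For $0\leq j\leq k$,
\begin{equation}
b_{k+j}\leq B\,(d+2)^{-j}.
\end{equation}
\end{theorem}

The proof has two parts. Section~\ref{sec:compare} bounds the middle cohomology of an arbitrary polynomial in terms of its monomials. Section~\ref{sec:proofbetti} reduces each $b_{k+j}$ to a middle cohomology group.

\subsection{Comparison with a model polynomial}\label{sec:compare}

\begin{lemma}\label{lem:convenient}
Let $f$ be convenient and nondegenerate in $N$ variables. Then $h^i(\A^N,f)=0$ for $i\neq N$, and
\begin{equation}\label{eq:nu}
h^N(\A^N,f)=\sum_{I\subseteq\{1,\dots,N\}}(-1)^{N-|I|}\,|I|!\,\mathrm{vol}_{|I|}\bigl(\Delta(f)\cap\mathbb R^I\bigr),
\end{equation}
where the volume for $I=\varnothing$ is one.
\end{lemma}

\begin{proof}
Partition $\A^N$ into the coordinate tori $\Gm^I$. The restriction of $f$ to $\Gm^I$ has polytope $\Delta(f)\cap\mathbb R^I$. This is a face of $\Delta(f)$, so the restriction is nondegenerate. The face has dimension $|I|$ because $f$ is convenient.

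By Fact~\ref{fact:newton}, the stratum $\Gm^I$ has cohomology only in degree $|I|\leq N$. Excision then gives $h^i(\A^N,f)=0$ for $i>N$, and Fact~\ref{fact:artin} gives the same for $i<N$. Formula \eqref{eq:nu} follows by adding the Euler characteristics of the strata.
\end{proof}

The next lemma is what allows us to drop all nondegeneracy assumptions on $V$ and $P$.

\begin{lemma}\label{lem:degenerate}
Let $g$ be convenient and nondegenerate in $N$ variables. Let $f$ be any polynomial whose exponent vectors lie in $\Delta(g)$. Then $h^N(\A^N,f)\leq h^N(\A^N,g)$.
\end{lemma}

\begin{proof}
Put $\Delta=\Delta(g)$ and $f_s=(1-s)f+sg$. We first show that, for all but finitely many $s$, the polynomial $f_s$ is convenient and nondegenerate with polytope $\Delta$.

In the projective toric variety of $\Delta$, the orbits of the faces that do not contain the origin form a closed subset $D$. The polynomials $z_i\,\partial f_s/\partial z_i$ are sections of the line bundle attached to $\Delta$. On the orbit of a face $\tau$ they restrict to $z_i\,\partial(f_s)_\tau/\partial z_i$. Since $D$ is proper, the set of $s$ for which they have a common zero on $D$ is closed. This set does not contain $s=1$, so it is finite. For every other $s$, the conditions at the vertices force each nonzero vertex of $\Delta$ to occur in $f_s$. This proves the claim. By Lemma~\ref{lem:convenient}, we have $h^N(\A^N,f_s)=h^N(\A^N,g)$ for these $s$.

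Now let $\pi\colon\A^N\times\A^1\to\A^1$ be the projection to $s$, and put $\mathcal R^i=R^i\pi_!\,\cL(f_s)$. By base change, the stalk of $\mathcal R^i$ at $s$ is $H^i_c(\A^N,\cL(f_s))$. Thus $\mathcal R^i=0$ for $i<N$, and $\mathcal R^N$ has generic rank $h^N(\A^N,g)$. The Leray spectral sequence and Fact~\ref{fact:artin} give
\[
H^0_c(\A^1,\mathcal R^N)=H^N_c(\A^{N+1},\cL(f_s))=0.
\]
So the constructible sheaf $\mathcal R^N$ has no nonzero section with finite support. Each of its stalks therefore injects into the generic stalk. Taking $s=0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:model}
Let $E\subseteq\mathbb Z/n\mathbb Z$ have size $n-j$, and put $a=2d+1$. The polynomial
\begin{equation}\label{eq:model}
g=\sum_{l=1}^ku_l^{r_*}+\sum_{e\in E}\bigl(y_e^a+y_e^2w_e^2+w_e^2\bigr)+\sum_{i\notin E}w_i^3
\end{equation}
in $N=k+(n-j)+n$ variables is convenient and nondegenerate. Moreover, $h^N(\A^N,g)=B(d+2)^{-j}$.
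\end{lemma}

\begin{proof}
Convenience is clear. Let $\tau$ be a face that does not contain the origin. It lies in a hyperplane on which some linear functional is equal to one. In the block with variables $(y_e,w_e)$, the exponent vectors are $(a,0)$, $(2,2)$ and $(0,2)$. They are not collinear, so at most two of them lie in $\tau$. Any two of them are linearly independent modulo $d$, since their determinants are $2a$, $2a$ and $4$.

The integers $r_*$ and $3$ are also nonzero modulo $d$, and distinct blocks use distinct variables. Hence all the exponent vectors of $g_\tau$ are linearly independent modulo $d$. The equations $z_i\,\partial g_\tau/\partial z_i=0$ then force every monomial of $g_\tau$ to vanish, which is impossible on the torus. So $g$ is nondegenerate, and the same argument applies to each block separately.

Apply Lemma~\ref{lem:convenient} to the blocks. A block $u_l^{r_*}$ has middle cohomology of dimension $r_*-1$, and a block $w_i^3$ has dimension $2$. The polytope of a two-variable block is a trapezoid of area $a+2$, which meets the axes in segments of lengths $a$ and $2$. Its middle cohomology has dimension
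\[
2(a+2)-a-2+1=2d+4.
\]
The K\"unneth formula now gives $h^N(\A^N,g)=(r_*-1)^k(2d+4)^{n-j}2^j=B(d+2)^{-j}$.
\end{proof}

\subsection{Proof of the Betti number bound}\label{sec:proofbetti}

\begin{proof}[Proof of Theorem~\ref{thm:betti}]
Fix $j$ with $0\leq j\leq k$.

\textbf{Step 1: Cut down to the middle degree.}
View $Y$ as a locally closed subvariety of $\A^n$ through the coordinates $y$. Choose general affine hyperplanes $\Pi_1,\dots,\Pi_j$ in turn, and put $Y_t=Y\cap\Pi_1\cap\dots\cap\Pi_t$. We may assume that they avoid the origin and that $\Lambda=\Pi_1\cap\dots\cap\Pi_j$ has dimension $n-j$. For $j=0$, put $\Lambda=\A^n$.

For $0\leq t<j$, the variety $Y_t$ has dimension $k-t$, and $k+j-2t\geq(k-t)+1$. Applying Fact~\ref{fact:lefschetz} to $Y_t$ in degree $k+j-2t$ for each such $t$ gives
\begin{equation}\label{eq:step1}
b_{k+j}\leq h^{k-j}(Y_j,P).
\end{equation}

\textbf{Step 2: Pass to a closed subvariety.}
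Define
\[
Z=\bigl\{(u,y)\in\A^k\times\Lambda:\ y_{i-1}^d=L_i(u)\,y_i\text{ for all }i\bigr\}.
\]
At a point of $Z$, if $y_i=0$ then $y_{i-1}=0$. So either all coordinates of $y$ vanish or none does.

If $j\geq1$, then $0\notin\Lambda$, and hence $Z=Y_j$. If $j=0$, then $Y$ is open in $Z$ with complement $\A^k\times\{0\}$. Fact~\ref{fact:artin} gives $h^{k-1}(\A^k,P)=0$, so excision shows that $H^k_c(Y,\cL(P))$ injects into $H^k_c(Z,\cL(P))$. In both cases,
\begin{equation}\label{eq:step2}
h^{k-j}(Y_j,P)\leq h^{k-j}(Z,P).
\end{equation}

\textbf{Step 3: Replace the equations by a phase.}
Choose a set $E$ of $n-j$ indices such that $(y_e)_{e\in E}$ are coordinates on $\Lambda$. The other $y_i$ are affine functions of these. On $\A^k\times\Lambda\times\A^n\cong\A^N$, where $N=k-j+2n$, consider
\begin{equation}
f(u,y,w)=P(u)+\sum_iw_i\bigl(y_{i-1}^d-L_i(u)\,y_i\bigr).
\end{equation}
Push $\cL(f)$ forward with compact supports along the variables $w$. Over a point outside $Z$, the phase is a nonconstant affine function of $w$, so the fiber has no cohomology. Over $Z$, the phase does not depend on $w$, so the direct image is $\cL(P)$ placed in degree $2n$. Therefore
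\begin{equation}\label{eq:step3}
h^{k-j}(Z,P)=h^N(\A^N,f).
\end{equation}

\textbf{Step 4: Compare with the model.}
Let $g$ be the polynomial \eqref{eq:model} for this set $E$. An exponent vector lies in $\Delta(g)$ if it is a nonnegative combination of the exponent vectors of $g$ with total weight at most one. In characteristic $d$, each $y_{i-1}^d$ is a linear combination of $1$ and the monomials $y_e^d$ with $e\in E$. So the monomials of $f$ are of the following kinds.
\begin{enumerate}
\item[(a)] A monomial of $P$ needs weight at most $r/r_*\leq1$.
\item[(b)] The monomials $w_i$ and $w_iy_e^d$ need weight at most $\frac12+\frac da<1$.
\item[(c)] For $i\in E$, the term $w_iL_i(u)y_i$ contributes $w_iy_i$ and $w_iy_iu_l$. Using $y_i^2w_i^2$ and $u_l^{r_*}$, these need weight at most $\frac12+\frac1{r_*}\leq1$.
\item[(d)] For $i\notin E$, the same term contributes divisors of the monomials $w_iy_eu_l$. Using $w_i^3$, $y_e^a$ and $u_l^{r_*}$, these need weight at most $\frac13+\frac1a+\frac12<1$.
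\end{enumerate}
Lemmas~\ref{lem:degenerate} and~\ref{lem:model} give $h^N(\A^N,f)\leq B(d+2)^{-j}$. Combining this with \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} proves the theorem.
\end{proof}

\section{Character sums via Galois averaging}\label{sec:galois}

We keep the notation of Section~\ref{sec:betti}. Theorem~\ref{thm:betti} controls the cohomology on average over characters. We now turn this into a bound for each character of large order.

For $t\geq1$, define
\begin{equation}\label{eq:St}
S_t(\chi)=\sum_{u\in U(\F_{d^t})}\chi\bigl(\mathrm N_t\,x(u)\bigr)\,\omega^{\mathrm{Tr}P(u)}.
\end{equation}
The sum in Theorem~\ref{thm:sum} is $S_1(\chi)$.

For $\alpha\in\overline{\mathbb Q}^\times$, let $\mu_\chi(\alpha)$ be the alternating sum over $i$ of the multiplicities of $\alpha$ as a Frobenius eigenvalue on $H^i_c(U,\cK_\chi\otimes\cL(P))$. By Facts~\ref{fact:weights} and~\ref{fact:lang},
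\begin{equation}\label{eq:powers}
S_t(\chi)=\sum_\alpha\mu_\chi(\alpha)\,\alpha^t\qquad(t\geq1).
\end{equation}
Put $R(\chi)=\sum_\alpha|\mu_\chi(\alpha)|\,|\alpha|$. The triangle inequality and Fact~\ref{fact:weights} give
\begin{equation}\label{eq:sandwich}
|S_1(\chi)|\leq R(\chi)\leq\sum_{j=0}^kh^{k+j}(\chi)\,d^{(k+j)/2}.
\end{equation}

\begin{lemma}\label{lem:galois}
If $\chi$ and $\chi'$ have the same order, then $R(\chi)=R(\chi')$.
\end{lemma}

\begin{proof}
Let $m$ be the common order. The character group is cyclic, so $\chi'=\chi^c$ for some $c$ prime to $m$. Since $m$ divides $q-1$, it is prime to $d$. Hence some automorphism $\sigma$ of $\overline{\mathbb Q}$ fixes $\omega$ and raises every $m$th root of unity to the power $c$.

By \eqref{eq:St}, we have $S_t(\chi')=\sigma(S_t(\chi))$ for all $t$. Then \eqref{eq:powers} gives
\[
\sum_\alpha\mu_{\chi'}(\alpha)\,\alpha^t=\sum_\alpha\mu_\chi(\alpha)\,\sigma(\alpha)^t\qquad(t\geq1).
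\]
The sequences $(\alpha^t)_{t\geq1}$ for distinct nonzero $\alpha$ are linearly independent. Therefore $\mu_{\chi'}(\sigma(\alpha))=\mu_\chi(\alpha)$ for every $\alpha$. Whenever $\mu_\chi(\alpha)\neq0$, Fact~\ref{fact:weights} gives $|\sigma(\alpha)|=|\alpha|$. Summing over $\alpha$ proves the lemma.
\end{proof}

Note that this argument does not require the individual dimensions $h^i(\chi)$ to be Galois invariant.

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
If $k=0$, the left side of \eqref{eq:sum} is at most one and the right side exceeds one. Assume that $k\geq1$.

By Fact~\ref{fact:euler}, the integer $\beta=\sum_{j\geq0}(-1)^jh^{k+j}(\chi')$ is the same for all characters $\chi'$. Summing over all $q-1$ characters and using \eqref{eq:decomp}, we obtain
\begin{equation}\label{eq:beta}
\beta\leq\frac1{q-1}\sum_{j\geq0}b_{k+j}
\leq\frac{b_k}{q-1}+\frac1{\varphi(m)}\sum_{j\geq1}b_{k+j}.
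\end{equation}
Each character also satisfies $h^k(\chi')\leq\beta+\sum_{j\geq1}h^{k+j}(\chi')$. So \eqref{eq:sandwich} gives
\[
d^{-k/2}R(\chi')\leq\beta+\sum_{j\geq1}(1+d^{j/2})\,h^{k+j}(\chi').
\]

Average this inequality over the $\varphi(m)$ characters of order $m$. By Lemma~\ref{lem:galois}, the left side equals $d^{-k/2}R(\chi)$ for each of them. Using \eqref{eq:decomp}, \eqref{eq:beta} and Theorem~\ref{thm:betti}, we get
\begin{align}
d^{-k/2}R(\chi)
&\leq\frac{b_k}{q-1}+\frac1{\varphi(m)}\sum_{j\geq1}(2+d^{j/2})\,b_{k+j}\nonumber\\
&\leq\frac B{q-1}+\frac B{\varphi(m)}\Bigl(\frac2{d+1}+\frac{\sqrt d}{d+2-\sqrt d}\Bigr).\label{eq:last}
\end{align}
For $d\geq5$ we have $2\sqrt d/(d+1)\leq3/4$. We also have $d/(d+2-\sqrt d)\leq8/7$, because $1-z+2z^2\geq7/8$ for all real $z$. The last parenthesis in \eqref{eq:last} is thus less than $2/\sqrt d$. Since $|S_1(\chi)|\leq R(\chi)$ and $|V|=d^k$, this proves \eqref{eq:sum}.

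For the statement about primitive characters, put $m=q-1$ and use \eqref{eq:constants}.
\end{proof}

\section{Explicit states with nearly maximal magic}\label{sec:magic}

\subsection{Stabilizer fidelity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write a stabilizer state $\ket\phi$ as in Fact~\ref{fact:form}. Then
\[
|\braket{\phi|\chi}|^2=\frac1{(q-1)|V|}\Bigl|\sum_{x\in V\setminus\{0\}}\chi(x)\,\omega^{-Q(x)}\Bigr|^2.
\]
Theorem~\ref{thm:sum} with $r=r_*=2$ and $m=q-1$ bounds this by
\[
\frac{(2d+4)^{2n}}{(q-1)^3}\Bigl(1+\frac{2(q-1)}{\sqrt d\,\varphi(q-1)}\Bigr)^2=\frac{K^2c_d^{\,n}}{q},
\]
where we used $(2d+4)^{2n}=c_d^{\,n}q^2$. This proves \eqref{eq:main}. Taking logarithms gives
\[
\frac1n\,\mathcal M(\ket\chi)\geq\log_2d-2-2\log_2\Bigl(1+\frac2d\Bigr)-\frac2n\log_2K.
\]
By \eqref{eq:constants}, $\log K=O\bigl((\log n+\log\log d)/\sqrt d\bigr)$, and \eqref{eq:density} follows.
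\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
The lower bound is Fact~\ref{fact:mub}. For fixed $n$ we have $K\to1$ and $c_d\to4$, so Theorem~\ref{thm:main} gives the upper bound.

The squared absolute values of the amplitudes of a Haar-random state are distributed as $X_x/\sum_yX_y$, where the $X_x$ are $q$ independent exponential variables of mean one. In probability, $\max_xX_x/\ln q\to1$ and $\sum_yX_y/q\to1$. Computational basis states are stabilizer states, so $q\FS\geq(1-o(1))\ln q$ with probability $1-o(1)$.
\end{proof}

\subsection{Other measures of magic}

The \emph{stabilizer extent} $\xi(\ket\psi)$ is the minimum of $(\sum_i|a_i|)^2$ over all decompositions $\ket\psi=\sum_ia_i\ket{\phi_i}$ into stabilizer states. The \emph{relative entropy of magic} of $\ket\psi$ is the infimum of $-\bra\psi\log_2\rho\ket\psi$ over mixtures $\rho$ of stabilizer states. Both this entropy and $\log_2\xi$ are at most $n\log_2d$ for every state. The usual duality arguments show that character states are nearly extremal for these measures too.

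\begin{corollary}\label{cor:extent}
Let $d\geq5$ be a prime and let $\chi$ be primitive.
\begin{enumerate}
\item[(a)] Every state with $|\braket{\chi|\psi}|^2\geq\delta$ satisfies $\xi(\ket\psi)\geq\delta K^{-2}(d/c_d)^n$.
\item[(b)] The relative entropy of magic of $\ket\chi$ is at least $n\log_2(d/c_d)-2\log_2K$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), any stabilizer decomposition of $\ket\psi$ gives $\sqrt\delta\leq\FS(\ket\chi)^{1/2}\sum_i|a_i|$. For (b), Jensen's inequality gives
\[
-\bra\chi\log_2\rho\ket\chi\geq-\log_2\bra\chi\rho\ket\chi\geq\mathcal M(\ket\chi).
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{States with real amplitudes}

The amplitudes of $\ket\chi$ are roots of unity of very large order. Plain signs do almost as well. Fix a generator $\gamma$ of $\F_q^\times$, and let $\log_\gamma x\in\{0,\dots,q-2\}$ be the discrete logarithm. Put $s(0)=0$. For $x\neq0$, put $s(x)=1$ if $\log_\gamma x<(q-1)/2$, and $s(x)=-1$ otherwise.

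\begin{corollary}\label{cor:real}
Let $J=2\sigma_0(q-1)(1+\ln q)$, so that $J=q^{o(1)}$. For $d$, $V$, $P$ and $r_*$ as in Theorem~\ref{thm:sum},
\begin{equation}\label{eq:real}
\Bigl|\sum_{x\in V}s(x)\,\omega^{P(x)}\Bigr|\leq JK(r_*-1)^k\Bigl(2+\frac4d\Bigr)^n|V|^{1/2}.
\end{equation}
The real state $\ket s=(q-1)^{-1/2}\sum_xs(x)\ket x$ satisfies $\FS(\ket s)\leq J^2K^2(c_d/d)^n$.
\end{corollary}

\begin{proof}
Let $\chi(\gamma)=\mathrm e^{2\pi\mathrm i/(q-1)}$. On $\F_q^\times$, expand $s=\sum_t a_t\chi^t$, where $-(q-1)/2<t\leq(q-1)/2$. Since $s$ has mean zero, $a_0=0$. Summing a geometric series gives $|a_t|\leq1/|t|$ for $t\neq0$.

Put $e=\gcd(t,q-1)$. The character $\chi^t$ has order $m=(q-1)/e$, and $\varphi(q-1)\leq e\,\varphi(m)$. So the right side of \eqref{eq:sum} for $\chi^t$ is at most $e$ times its value for a primitive character. Grouping the integers $t$ by the value of $e$ gives
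\[
\sum_{t\neq0}|a_t|\gcd(t,q-1)\leq2\sum_{e\mid q-1}\ \sum_{t'=1}^{q}\frac1{t'}\leq J.
\]
Thus the left side of \eqref{eq:real} is at most $J$ times the right side of \eqref{eq:sum} with $m=q-1$. This proves \eqref{eq:real}. The fidelity bound follows by the computation in the proof of Theorem~\ref{thm:main}.
\end{proof}

The case $P=0$ has a classical meaning. Fix $d$ and a constant $\theta>\log_dc_d$. Then $s$ has exponentially small bias on every affine subspace of dimension at least $\theta n$, so it is an affine extractor. Its error differs from $|V|^{-1/2}$ by a factor of at most $(2+4/d+o(1))^n$. Earlier extractors with exponentially small error, such as~\cite{Bou07,BDL16}, are computable in classical polynomial time. The function $s$ is defined through a discrete logarithm, and we claim only quantum polynomial time for it.

\section{Conclusion}\label{sec:conclusion}

We proved that, for primes $d\geq5$, primitive character states have magic within $2+o(1)$ bits per qudit of the maximum as $d\to\infty$, uniformly in the number of qudits. They pass the square-root barrier for every fixed prime $d\geq23$. For fixed $n$, they show that the design bound used in~\cite{QXFL26} and its multi-qudit version have the right order in $d$.

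The following questions remain open.
\begin{enumerate}
\item Do character states have nearly maximal magic for qubits and other small dimensions? Our estimate adds the absolute values of up to about $2^n$ Frobenius eigenvalues. To be useful for small $d$, it would have to exploit cancellation among them.
\item How does $\limsup_{d\to\infty}d^n\min_\psi\FS(\ket\psi)$ depend on $n$? Corollary~\ref{cor:min} shows that it is finite and lies between $2$ and $4^n$. We do not know its value even for $n=1$.
\item Can the tensor powers of one single-qudit state have magic $(1-o(1))\log_2d$ per copy? Our averaging needs a Galois orbit that is large compared with the whole character group, and a repeated character does not have one.
\item Is there a family with the guarantee of Theorem~\ref{thm:main} whose amplitudes can be computed in deterministic classical polynomial time?
\end{enumerate}

\appendix[Preparing the states]

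For completeness we recall the standard preparation procedure; compare~\cite{vDS02}.

\begin{proposition}
There is a quantum algorithm that, on input $d$, $n$ and $\varepsilon$, runs in time $\mathrm{poly}(n,d,\log(1/\varepsilon))$ and prepares a primitive character state to trace distance $\varepsilon$. The target state depends only on $d$ and $n$. The same holds for $\ket s$.
\end{proposition}

\begin{proof}
Shoup's deterministic algorithms construct $\F_q$~\cite{Sho90} and a list of elements that contains a generator of $\F_q^\times$~\cite{Sho92}. Both run in time $\mathrm{poly}(n,d)$. Factor $q-1$ with Shor's algorithm~\cite{Shor97}, and use the factorization to select the first generator $\gamma$ in the list.

Prepare the superposition
\[
\frac1{\sqrt{q-1}}\sum_{t=0}^{q-2}\mathrm e^{2\pi\mathrm it/(q-1)}\ket t,
\]
and compute $\gamma^t$ in a second register. Then erase $t$ by running the discrete logarithm algorithm~\cite{Shor97} coherently and uncomputing its workspace. Both factorizations and discrete logarithms can be verified, so polynomially many repetitions reduce the total error to $\varepsilon$. The second register now holds $\ket\chi$, where $\chi(\gamma)=\mathrm e^{2\pi\mathrm i/(q-1)}$. To prepare $\ket s$, use the sign $s(\gamma^t)$ in place of the initial phase.
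\end{proof}

\end{document}
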